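# On the sequential Le Cam distance between Poisson and Gaussian experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson count with unknown mean $\lambda\ge\lambda_0$ and a $\mathrm{Normal}(\sqrt\lambda,1/4)$ observation can be converted into each other with error $O(\lambda_0^{-1/2})$. We ask what the error becomes when the counts accumulate over time and the conversion has to keep up with them. We determine both sequential deficiencies, up to universal constants, for every interval of rates and essentially every schedule of interim looks. Monitoring forever after time 1 leaves the order $\lambda_0^{-1/2}$ unchanged. Monitoring from time 0, with $\lambda$ within one standard deviation of $\lambda_0$, changes it to $\sqrt{\log\lambda_0/\lambda_0}$. The upper bound comes from an embedding that is kept on schedule by feedback, and the lower bound from an explicit sequential decision problem with two hypotheses.

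## 1. Introduction

For $\lambda>0$, let $\mathbb P_\lambda$ be the law of a Poisson process $(N_t)_{t\ge0}$ with rate $\lambda$, and let $\mathbb Q_\lambda$ be the law of
$$G_t=\sqrt\lambda\,t+\tfrac12W_t,\qquad t\ge0,\tag{1.1}$$
where $W$ is a standard Brownian motion. We call $\lambda$ the *rate* in both models. At time 1, the sufficient statistics are $\mathrm{Poisson}(\lambda)$ and $\mathrm{Normal}(\sqrt\lambda,1/4)$. Ouimet (2021, Corollary 3.3) bounds the Le Cam distance between these two experiments, over $\lambda\ge\lambda_0$, by $C/\sqrt{\lambda_0}$.

That bound transfers procedures which act once, after all the data are in. It does not transfer interim analyses, stopping rules or allocation policies, because a kernel that needs $N_1$ cannot deliver $G_{1/2}$ at time $1/2$.

Our objective is to find the Le Cam distance when the kernel must be on time at each instant of a given set of *looks*. For rates in $[\lambda_0,(1+\varepsilon)\lambda_0]$, the answer in both directions is, up to universal constants,
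$$\Big(\sum_j\min\{\varepsilon^2,2^{-j}\}\Big)^{1/2},\tag{1.2}$$
where the sum runs over the dyadic scales $2^j$ of the expected count $\lambda_0t$ at which there is at least one look $t$. Thus, further looks within one scale do not affect the order, whereas looks at new scales do. Section 2 constructs the embedding behind the upper bound. Section 3 proves (1.2), in Theorems 3.1 and 3.2, and gives its consequences.

**Remark 1.1.** The letters $c,C$ denote positive universal constants that may change from line to line, and a subscript indicates dependence on a parameter. We write $u=O(v)$ if $|u|\le Cv$, and $u\asymp v$ if $cv\le u\le Cv$. The total variation distance is $\sup_B|\mu(B)-\nu(B)|$. It is at most the Hellinger distance $H$, where $H^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

## 2. A delayed embedding for Poisson and Gaussian processes

The construction of Komlós, Major and Tusnády (1975) couples the two processes very closely, but it starts from the terminal value and so anticipates the data. Skorokhod's embedding does not anticipate, and Grama and Neumann (2006) used it to couple likelihood ratios, following the method of Nussbaum (1996). However, it runs on a random clock, which may overtake real time. We need an embedding that meets deadlines.

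Call either of the two models the *source*, and the other the *target*. An *algorithm* is a measurable function of the source path and of independent auxiliary variables whose law does not depend on the rate. Stopping times may use these variables.

The *centered* processes are $X_t=N_t-t$ and $X_t=2(G_t-t)$. Their log-likelihood ratios at time $t$, for rate $e^\beta$ against rate 1, are respectively
$$\beta X_t-(e^\beta-1-\beta)t\qquad\text{and}\qquad\theta X_t-\tfrac12\theta^2t,\quad\text{where }\theta=2(e^{\beta/2}-1).\tag{2.1}$$

**Lemma 2.1 (Delayed embedding).** *Let $p\ge2$, $T\ge1$ and $D\ge1$. There is an algorithm that reads the centered source $X$ up to a stopping time $\rho$ and writes a path $(Y_t)_{0\le t\le T}$, with the following properties.*

*(i) We have $\rho\le(T-D\sqrt T)^+$. For every $t$, the path $Y|_{[0,t]}$ is written without reading $X$ beyond time $t+\sqrt T$.*

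*(ii) At rate 1, $Y$ has exactly the law of the centered target, and*
$$\|X_\rho-Y_T\|_p\le C_pD,\qquad\|T-\rho\|_p\le C_pD\sqrt T.\tag{2.2}$$

*Furthermore, let $p$ be a sufficiently large universal constant. At rate $e^\beta$ with $|\beta|\le1$, the Hellinger distance between the law of $Y$ and that of the centered target on $[0,T]$ satisfies*
$$H\le CD\,|\beta|\,e^{\beta^2T/40}.\tag{2.3}$$

**Remark 2.2.** For $D=1$, the first bound in (2.2) does not grow with $T$. The algorithm borrows $\sqrt T$ units of time and finishes at least $D\sqrt T$ units early, so one run can finance the next.

*Proof.* Let $T_0=T_0(p)$ be large. If $T\le T_0$ or $D\ge\sqrt T/12$, take $\rho=0$ and simulate $Y$ at rate 1. Then (i) and (ii) are immediate. Otherwise, put $n=\lceil2\sqrt T\rceil$ and $\ell=T/n$, so that
$$\sqrt T/3\le\ell\le\sqrt T/2,\qquad n\le9\ell,\qquad D\le\ell/4.$$
All expectations in this proof are taken at rate 1.

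*Step 1: a provisional algorithm.* Define the deadlines $d_i=\ell+i(\ell-D)$, and let $\rho_0=0$. When $i<n$ blocks have been written and $X$ has been read up to $\rho_i$, set
$$U_i=d_i-\rho_i,\qquad r_i=\frac{A\ell}{\max\{U_i,\ell^{3/4}\}},\qquad u_i=\ell-D-r_i.$$
The constant $A=A(p)$ is chosen below, before $T_0$. Since $r_i\le A\ell^{1/4}$, we may assume that $u_i\in[\ell/2,\ell]$.

Apply Lemma A.1 to $X_{\rho_i+\cdot}-X_{\rho_i}$, with $u=u_i$ and fresh auxiliary variables. It returns a duration $\tau_i$ and a variable $\eta_i$. Put $\rho_{i+1}=\rho_i+\tau_i$, and extend $Y$ over $[i\ell,(i+1)\ell]$ by a bridge of the target with increment $\eta_i$. The conditional law of $\eta_i$ does not depend on the past, so $Y$ has the law required in (ii).

Write $\mathbb E_i$ for the conditional expectation given the first $i$ blocks, and let $\nu_i=u_i-\tau_i$ and $U_n=d_n-\rho_n$. Then
$$U_{i+1}=U_i+r_i+\nu_i,\qquad0\le\mathbb E_i\nu_i\le3,\qquad\mathbb E_i|\nu_i|^q\le C_q\ell^{q/2}\quad(q\ge2).\tag{2.4}$$

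*Step 2: the deadlines are rarely missed.* The drift $r_i$ repels $U_i$ from zero, as in a Bessel process. Let $q=8p$ and
$$\Psi(U)=\big(\ell/\max\{U,\ell^{3/4}\}\big)^q\le\ell^{q/4}.$$
Choose $B_q$ such that $1-qx+B_qx^2$ is nonnegative on $\mathbb R$ and is at least $(1+x)^{-q}$ for $x\ge-1/2$. On $\{U_i\ge\ell^{3/4}\}$, with $x=(r_i+\nu_i)/U_i$, we have
$$\Psi(U_{i+1})\le\Psi(U_i)(1-qx+B_qx^2)+\ell^{q/4}\mathbf 1_{\{|\nu_i|>\ell^{3/4}/2\}}.$$
By (2.4), $\mathbb E_ix\ge A\ell/U_i^2$. Also, $\mathbb E_ix^2\le C'\ell/U_i^2$ with $C'$ universal, once $T_0$ is so large that $A^2\ell^{1/2}\le\ell$. Take $A=B_qC'$. Markov's inequality with the moment of order $q+4$ then gives
$$\mathbb E_i\Psi(U_{i+1})\le\Psi(U_i)+C_p/\ell\qquad\text{on }\{U_i\ge\ell^{3/4}\}.$$
Let $\iota$ be the first $i$ with $U_i<\ell^{3/4}$. Since $\Psi(U_0)=1$ and $\Psi(U_\iota)=\max\Psi$, we get $\mathbb E\Psi(U_i)\le\mathbb E\Psi(U_{i\wedge\iota})\le C_p$ for $i\le n$. Hence
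$$\|r_i\|_q\le C_p,\qquad\Pr(\iota\le n)\le C_p\ell^{-2p}.\tag{2.5}$$

By Wald's identity, Lemma A.1 and (2.5), the variables $X_{\rho_{i+1}}-X_{\rho_i}-\eta_i$ are martingale differences with $L^p$ norm at most $C_pD/\sqrt\ell$. Moreover, $T-\rho_n=\sum_{i<n}(D+r_i+\nu_i)$. Burkholder's inequality yields
$$\|X_{\rho_n}-Y_T\|_p\le C_pD,\qquad\|T-\rho_n\|_p\le C_p(nD+\sqrt{n\ell})\le C_pD\sqrt T.\tag{2.6}$$

*Step 3: enforcing the deadlines.* The first missed deadline,
$$\zeta=\min\{d_i:i\le n,\ \rho_i>d_i\}\qquad(\min\emptyset=\infty),$$
is a stopping time. After $\zeta$, stop reading the source and feed the provisional algorithm with increments simulated at rate 1. By the strong Markov property, the law of $Y$ at rate 1 is unchanged. Put $\rho=\rho_n\wedge\zeta$.

The first $i$ blocks now use the source only up to $\rho_i\wedge\zeta\le d_i$. Since $d_{i+1}\le i\ell+\sqrt T$ and $d_n=T+\ell-nD\le T-D\sqrt T$, property (i) holds.

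Nothing has changed outside $\{\iota\le n\}$. We have $\|X_\rho-Y_T\|_{2p}\le C_p\sqrt T$ and $0\le T-\rho\le T$. By (2.5) and the Cauchy–Schwarz inequality, the event $\{\iota\le n\}$ therefore contributes at most $C_p$ to either norm in (2.2). Together with (2.6), this proves (ii).

*Step 4: other rates.* Let $a=\alpha X_\rho-\gamma\rho$ be the log-likelihood ratio (2.1) of the source at time $\rho$. Let $b=\alpha'Y_T-\gamma'T$ be that of the target, evaluated on $Y$. After weighting by $e^a$, the path $Y$ has the law of the output at rate $e^\beta$. After weighting by $e^b$, it has the law of the centered target at that rate. With $p'=p/(p-2)$, it follows that
$$H^2\le\mathbb E(e^{a/2}-e^{b/2})^2\le\|a-b\|_p^2\,\big(\|e^a\|_{p'}+\|e^b\|_{p'}\big).$$
Now
$$a-b=\alpha(X_\rho-Y_T)+(\alpha-\alpha')Y_T+\gamma(T-\rho)+(\gamma'-\gamma)T,$$
and the four coefficients are $O(|\beta|)$, $O(\beta^2)$, $O(\beta^2)$ and $O(|\beta|^3)$. Thus (2.2) gives $\|a-b\|_p\le C_pD|\beta|(1+\beta^2T)$.

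The logarithm of the $p'$-th moment of the likelihood ratio at time $T$ is $T\{e^{p'\beta}-1-p'(e^\beta-1)\}$ in the Poisson model and $Tp'(p'-1)\theta^2/2$ in the Gaussian model. For $p'\le2$, both are at most $C(p'-1)\beta^2T$. By the submartingale property, the same bound holds at time $\rho\le T$. Fix $p\ge4$ so large that $C(p'-1)\le1/40$. Then $H\le CD|\beta|(1+\beta^2T)e^{\beta^2T/80}$, which implies (2.3). ∎

## 3. Applications

We compute the sequential Le Cam distance in Section 3.1 and specialize the result in Section 3.2.

### 3.1. The sequential Le Cam distance between Poisson and Gaussian experiments

Ouimet (2021) obtained his fixed-sample bound with the jittering method of Carter (2002); see also Brown et al. (2004, Theorem 4). After rescaling, it states that, for every $L>0$,
$$\Delta\big(\{\mathrm{Poisson}(L\lambda)\}_{\lambda\ge1},\ \{\mathrm{Normal}(\sqrt\lambda,\tfrac1{4L})\}_{\lambda\ge1}\big)\le C/\sqrt L.\tag{3.1}$$
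Optimal fixed-sample approximations were studied by Mammen (1987) for exponential families, and by Ray and Schmidt-Hieber (2018) for Poisson intensities.

On the sequential side, Greenshtein (1996) treats the case of zero deficiency, and Norberg (2002) introduces a deficiency for experiments with a filtration. Gaussian limits for stopping problems, batched experiments and bandits are given by Le Cam (1986, Chapter 13), Hirano and Porter (2023) and Adusumilli (2025), respectively. We know of no earlier rate for the sequential deficiency between Poisson and Gaussian experiments.

Let $(\mathcal F_t)$ be the coordinate filtration on path space, let $\mathcal T\subset(0,\infty)$ be a nonempty set of looks, and put $\mathcal F_{\mathcal T}=\bigvee_{t\in\mathcal T}\mathcal F_t$. A Markov kernel $\mathsf K$ between paths is *$\mathcal T$-causal* if $\mathsf K(\cdot,B)$ is $\mathcal F_t$-measurable whenever $t\in\mathcal T$ and $B\in\mathcal F_t$. For $\mathscr P=\{\mathbb P_\lambda\}_{\lambda\in\Lambda}$ and $\mathscr Q=\{\mathbb Q_\lambda\}_{\lambda\in\Lambda}$, set
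$$\delta_{\mathcal T}(\mathscr P,\mathscr Q)=\inf_{\mathsf K\ \mathcal T\text{-causal}}\ \sup_{\lambda\in\Lambda}\ \sup_{B\in\mathcal F_{\mathcal T}}\big|\mathsf K\mathbb P_\lambda(B)-\mathbb Q_\lambda(B)\big|,$$
and define $\delta_{\mathcal T}(\mathscr Q,\mathscr P)$ symmetrically. By sufficiency, $\mathcal T=\{1\}$ gives the ordinary deficiencies.

From now on, $\Lambda=[\lambda_0,(1+\varepsilon)\lambda_0]$ with $\lambda_0>0$ and $\varepsilon\in(0,\infty]$, where $\varepsilon=\infty$ means $\Lambda=[\lambda_0,\infty)$. Let $I_0=(0,2]$ and $I_j=(2^j,2^{j+1}]$ for $j\ge1$, and define
$$\mathcal J=\{j\ge0:\lambda_0\mathcal T\cap I_j\ne\emptyset\},\qquad R^2=\sum_{j\in\mathcal J}\min\{\varepsilon^2,2^{-j}\}.$$

**Theorem 3.1 (Upper bound).** *For all $\lambda_0$, $\varepsilon$ and $\mathcal T$,*
$$\max\{\delta_{\mathcal T}(\mathscr P,\mathscr Q),\ \delta_{\mathcal T}(\mathscr Q,\mathscr P)\}\le CR.$$

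*Proof.* For $\mu>0$, the maps
$$N\mapsto(N_{t/\mu})_{t\ge0},\qquad G\mapsto(\sqrt\mu\,G_{t/\mu})_{t\ge0}\tag{3.2}$$
turn rate $\lambda$ into rate $\lambda/\mu$, so we may assume that $\lambda_0=1$. Let $\mathcal J_-=\{j\in\mathcal J:2^j\varepsilon^2<1\}$ and $j_+=\min(\mathcal J\setminus\mathcal J_-)\le\infty$. Then
$$R\asymp\varepsilon|\mathcal J_-|^{1/2}+2^{-j_+/2},\tag{3.3}$$
where the first term is zero if $\mathcal J_-$ is empty. If $j_+=0$, there is nothing to prove, so assume that $j_+\ge1$.

Partition $(0,\infty)$ into *segments*: the intervals $I_j$ with $j\in\mathcal J_-$ or $j\ge j_+$, and the maximal intervals that remain, which we call *gaps*. Gaps contain no look, and an unbounded gap can be ignored.

A bounded segment $(s,s']$ has length $L\ge\max\{2,s'/2\}$. We generate the increments of the target on it from the increments of the source on the *window*
$$(s-\sqrt s,\ s'-\sqrt{s'}\,].$$
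The windows are disjoint, each ends before its segment does, and each has length at least $L-\sqrt L$. There are three cases.

*(a) The intervals $I_j$ with $j\in\mathcal J_-$, and the gaps that precede them.* Apply Lemma 2.1 with $T=L$ and $D=2$. On $I_0$, the algorithm reads nothing. On $I_j=(s,2s]$, it writes up to time $s+t$ without reading beyond $(s-\sqrt s)+t+\sqrt s=s+t$. Hence it is on time at every look.

Here $0\le\beta=\log\lambda\le\varepsilon<1$ and $\beta^2L\le2$, so (2.3) gives $H\le C\varepsilon$ on each segment. There are at most $2|\mathcal J_-|$ such segments, and their outputs are independent. Since $H^2$ is subadditive over products, their joint error is at most $C\varepsilon|\mathcal J_-|^{1/2}$.

*(b) The gap that ends at $2^{j_+}$, if there is one.* Let $L'=L-\sqrt L\ge L/4$. Normal laws with a common mean and variances $1/(4L)$ and $1/(4L')$ are within $C/\sqrt L$ in total variation. By (3.1), a source increment over a time $L'$ can therefore be converted into a target increment over a time $L$, with error at most $C/\sqrt L\le C2^{-j_+/2}$. Fill in the path with a bridge, whose law does not depend on $\lambda$.

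*(c) The intervals $I_j=(s,2s]$ with $j\ge j_+$.* The window begins at $w=s-\sqrt s\ge s/4$. Define $\hat\lambda^{1/2}$ as $\max\{1,\sqrt{N_w/w}\}$ or $\max\{1,G_w/w\}$, according to the source, and put $Z=\sqrt s\,|\hat\lambda^{1/2}-\lambda^{1/2}|$. Chernoff's bound gives
$$\Pr(Z\ge x)\le2e^{-x^2/4},\qquad x\ge0.\tag{3.4}$$
In the Poisson case, this uses the inequality $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$.

Rescale the window by (3.2) with $\mu=\hat\lambda$, apply Lemma 2.1 with $T=\hat\lambda s$ and $D=\hat\lambda^{1/2}$, and scale back. In the original units, the algorithm reads for a time at most $s-\sqrt s$ and looks ahead by at most $(s/\hat\lambda)^{1/2}\le\sqrt s$. It therefore stays within its window and is on time.

Condition on the source up to time $w$ and on all earlier output, and let $\beta=\log(\lambda/\hat\lambda)$. If $|\beta|\le1$, then $|\beta|\le3|e^{\beta/2}-1|$, so that $|\beta|\sqrt T\le3Z$. By (2.3), the conditional error is at most
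$$Cs^{-1/2}Ze^{9Z^2/40}.$$
If $|\beta|>1$, then $Z\ge\sqrt s/2$, and the same bound holds trivially. By (3.4), its expectation is at most $C2^{-j/2}$.

The target has independent increments, so appending a segment increases the total variation error by at most its expected conditional error. The error on every $\mathcal F_t$ with $t\in\mathcal T$, and hence on $\mathcal F_{\mathcal T}$, is thus at most
$$C\varepsilon|\mathcal J_-|^{1/2}+C\sum_{j\ge j_+}2^{-j/2}\le CR.\qquad∎$$

For the converse, we require only that a schedule which starts before one event is expected also has a look when about one event is expected.

**Theorem 3.2 (Lower bound).** *Assume that $\lambda_0\mathcal T$ is contained in $[1,\infty)$ or meets $[1,2]$. Then*
$$\min\{\delta_{\mathcal T}(\mathscr P,\mathscr Q),\ \delta_{\mathcal T}(\mathscr Q,\mathscr P)\}\ge cR.$$

We first treat two rates and geometrically spaced looks.

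**Lemma 3.3.** *There is a universal $c_0\in(0,1)$ with the following property. Let $1\le t_1<\dots<t_J$ satisfy $t_{k+1}\ge9t_k$, and let $0<\beta\le c_0(Jt_J)^{-1/2}$. For the rates $\{1,e^\beta\}$ and the looks $\{t_1,\dots,t_J\}$, both deficiencies are at least $c\beta\sqrt J$.*

The idea is that the third cumulants of the two models differ, which gives a suitable bet an advantage of order $\beta$ per unit of stake at each scale. The total stake must stay bounded. However, a bounded martingale can make $J$ moves of size $J^{-1/2}$, as in Mertens and Zamir (1977).

*Proof.* Write $P_0,P_1$ for the laws of the source at rates $1,e^\beta$, and $Q_0,Q_1$ for those of the target. Let $a_k$ and $b_k$ be the log-likelihood ratios of the source and of the target at time $t_k$, with $t_0=a_0=b_0=0$.

Let $M$ be a large universal constant, fixed at the end. The constants $C$ below do not depend on $M$. Put
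$$S=M\sqrt J,\qquad\sigma_k=M\beta\sqrt{t_k},\qquad c_0=1/(2M^2).$$
Then $S\sigma_J\le1/2$ and $\sigma_{k+1}\ge3\sigma_k$. By (2.1), in either model and at either rate, an increment $\chi$ of the log-likelihood ratio over a time at most $t_k$ satisfies
$$\|\chi\|_2\le C\beta\sqrt{t_k}=C\sigma_k/M.\tag{3.5}$$

Let $\omega=1$ if the target is Poisson and $\omega=-1$ if it is Gaussian. Define
$$h(z)=z+\tfrac\omega2(1-\cos z),\qquad g_{k,\mu}(v)=\tanh\!\Big(\mu+\frac{h(v/\sigma_k)}S\Big),\qquad f_{k,\mu}(v)=\int_0^ve^wg_{k,\mu}(w)\,dw.$$
Note that $h(0)=0$ and $\frac12\le h'\le\frac32$, and that
$$\|g_{k,\mu}^{(i)}\|_\infty\le C/(S\sigma_k^i),\qquad i=1,2,3.\tag{3.6}$$
Averaging over one step of the source gives
$$\bar f_{k,\mu}(v)=\mathbb E_{P_0}f_{k,\mu}(v+a_k-a_{k-1}),\qquad\bar g_{k,\mu}(v)=\mathbb E_{P_1}g_{k,\mu}(v+a_k-a_{k-1}).$$
A change of measure shows that $\bar f_{k,\mu}'(v)=e^v\bar g_{k,\mu}(v)$. Define $\tilde f_{k,\mu}$ and $\tilde g_{k,\mu}$ in the same way from the target. By Lemma A.2, for $|\mu|\le1$ and all $v$,
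$$e^{-v}(\tilde f_{k,\mu}-\bar f_{k,\mu})(v)\ge\frac\beta{SM^2}\Big(\frac1{40}-\frac CM-\frac{C|v|}{\sigma_k}\Big),\qquad\|\tilde g_{k,\mu}-\bar g_{k,\mu}\|_\infty\le\frac C{M\sqrt{t_k}}.\tag{3.7}$$

*Step 1: two functionals of the target path.* Start with $\mu_1=0$. Given $\mu_k\in[-1,1]$, abbreviate $f_k=f_{k,\mu_k}$, and likewise for the other functions. Put $\pi_k=g_k(b_k)$ and proceed as follows.

- If $k<J$ and some $\mu\in[-1,1]$ solves $\bar g_{k+1,\mu}(b_k)=\pi_k$, call it $\mu_{k+1}$, set $\varphi_k=\bar f_{k+1}$, and continue. The solution is unique by monotonicity in $\mu$.
- Otherwise, stop, and set $\kappa=k$ and $\varphi_k(v)=\pi_k(e^v-1)$.

The event $\{\kappa\ge k\}$, and the value of $\mu_k$ on it, are determined by $b_1,\dots,b_{k-1}$. Define
$$\psi_k=(f_k-\varphi_k)(b_k),\qquad\Gamma_0=\sum_{k\le\kappa}\psi_k-\pi_\kappa,\qquad\Gamma_1=\pi_\kappa.$$
We claim that
$$\psi_k=\min_v\,(f_k-\varphi_k)(v),\qquad k\le\kappa.\tag{3.8}$$

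For $k=\kappa$, the derivative of $f_k-\varphi_k$ is $e^v\{g_k(v)-g_k(b_k)\}$, and the claim follows because $g_k$ is increasing. For $k<\kappa$, the derivative is $e^v(g_k-\bar g_{k+1})(v)$. We have $g_{k+1}'\le3(1-g_{k+1}^2)/(2S\sigma_{k+1})$, and by Jensen's inequality $\bar g_{k+1}$ satisfies the same differential inequality. Hence
$$(\operatorname{artanh}\bar g_{k+1})'\le\frac3{2S\sigma_{k+1}}\le\frac1{2S\sigma_k}\le(\operatorname{artanh}g_k)'.$$
Since $g_k-\bar g_{k+1}$ vanishes at $b_k$, it is nonpositive to the left of $b_k$ and nonnegative to the right. This proves (3.8).

*Step 2: the functionals are bounded.* We have $|\operatorname{sgn}w-g_k(w)|\le2e^2e^{-|w|/(S\sigma_k)}$ and $S\sigma_k\le1/2$, so
$$f_k(v)\ge|e^v-1|-CS\sigma_k.$$
Also, $\varphi_k(v)\le\varphi_k(0)+|e^v-1|$. Here $\varphi_\kappa(0)=0$, and for $k<\kappa$,
$$|\varphi_k(0)|\le\mathbb E_{P_0}|e^{a_{k+1}-a_k}-1|\le C\sigma_{k+1}.$$
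By (3.8), $-CS\sigma_k-\varphi_k(0)\le\psi_k\le-\varphi_k(0)$. Summing a geometric series gives, on every path,
$$|\Gamma_0|+|\Gamma_1|\le C.\tag{3.9}$$

*Step 3: early stopping is unlikely under $Q_1$.* Put $\pi_0=\bar g_1(0)$, so that $|\pi_0|\le C/M$ by (3.5) and (3.6). On $\{\kappa\ge k\}$, we have $\pi_{k-1}=\bar g_k(b_{k-1})$. Given the past, $\pi_k$ has mean $\tilde g_k(b_{k-1})$ and variance at most $C/(SM)^2$. The Doob decomposition and (3.7) give
$$\|\pi_\kappa\|_2\le\frac CM+\sum_k\frac C{M\sqrt{t_k}}+\frac{C\sqrt J}{SM}\le\frac CM.$$

If $\kappa=k<J$, then $\pi_k>\bar g_{k+1,1}(b_k)$ or $\pi_k<\bar g_{k+1,-1}(b_k)$. By (3.5) and (3.6), it follows that
$$\mathbf 1_{\{\kappa<J\}}\tanh1\le|\pi_\kappa|+\frac CS\max_{0\le k<J}\Big(\frac{|b_k|}{\sigma_{k+1}}+\frac1M\Big).$$
The last term has $L^2$ norm at most $C\sqrt J/(SM)\le C/M$. Thus $Q_1(\kappa=J)\ge1/2$ for large $M$.

*Step 4: comparison.* For any sequence $v_0=0,v_1,\dots,v_J$, the definitions give
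$$\sum_{k\le\kappa}(f_k-\varphi_k)(v_k)+\pi_\kappa(e^{v_\kappa}-1)=\bar f_1(0)+\sum_{k\le\kappa}\{f_k(v_k)-\bar f_k(v_{k-1})\}.\tag{3.10}$$

Let $\mathsf K$ be a causal kernel, and evaluate the $b_k$ on its output. Let $\mathcal H_k$ be generated by the input and the output up to time $t_k$. Causality has two consequences. Under $P_0\otimes\mathsf K$, the increment $a_k-a_{k-1}$ is independent of $\mathcal H_{k-1}$ for $k\ge2$. On $\mathcal H_k$, the density of $P_1\otimes\mathsf K$ with respect to $P_0\otimes\mathsf K$ is $e^{a_k}$.

Take $v_k=a_k$ in (3.10). The sum on the right has mean zero under $P_0\otimes\mathsf K$. By (3.8), the left side is at least $\Gamma_0+\Gamma_1e^{a_\kappa}$. Therefore,
$$\mathbb E_{\mathsf KP_0}\Gamma_0+\mathbb E_{\mathsf KP_1}\Gamma_1\le\bar f_1(0).\tag{3.11}$$

Now take $v_k=b_k$, so that the left side of (3.10) equals $\Gamma_0+\Gamma_1e^{b_\kappa}$. Integrate against $Q_0$, change measure, and use (3.5), (3.7) and Step 3 to obtain
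$$\begin{aligned}\mathbb E_{Q_0}\Gamma_0+\mathbb E_{Q_1}\Gamma_1-\bar f_1(0)&=\sum_{k=1}^J\mathbb E_{Q_1}\big[\mathbf 1_{\{\kappa\ge k\}}\,e^{-b_{k-1}}(\tilde f_k-\bar f_k)(b_{k-1})\big]\\&\ge\frac{J\beta}{SM^2}\Big(\frac1{80}-\frac CM\Big)\ge\frac{\beta\sqrt J}{160M^3},\end{aligned}\tag{3.12}$$
provided that $M$ is large enough. By (3.9), (3.11) and (3.12), the total variation distance between $\mathsf KP_i$ and $Q_i$ on $\mathcal F_{t_J}$ is at least $c\beta\sqrt J$ for $i=0$ or $i=1$. ∎

*Proof of Theorem 3.2.* Take $\lambda_0=1$. By assumption, every $I_j$ with $j\in\mathcal J$ contains a look $t\ge1$. Removing looks or rates cannot increase a deficiency, and $e^\beta\in\Lambda$ whenever $0<\beta\le\min\{1,\varepsilon/2\}$. We treat the two terms of (3.3) separately.

If $j_+<\infty$, apply Lemma 3.3 with one look in $I_{j_+}$ and $\beta=\frac12c_02^{-j_+/2}$. This gives the lower bound $c2^{-j_+/2}$.

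If $\mathcal J_-=\{j_1<\dots<j_m\}$ is nonempty, let $J=\lceil m/10\rceil$ and choose looks $t_k\in I_{j_{5k-4}}\cap[1,\infty)$ for $k\le J$. Then $t_{k+1}\ge16t_k$. Since $5J-4\le(m+1)/2$ and $2^{j_m}<\varepsilon^{-2}$,
$$Jt_J\le m\,2^{(3-m)/2}\varepsilon^{-2}\le3\varepsilon^{-2}.$$
Lemma 3.3 with $\beta=c_0\varepsilon/2$ gives the lower bound $c\varepsilon\sqrt m$. ∎

**Remark 3.4.** The proof exhibits a decision problem that separates the models. The statistician announces a number at each look. Under hypothesis $i$, the payoff is the bounded function $\Gamma_i$, evaluated with the announcements in place of $b_1,\dots,b_J$. By (3.11) and (3.12), the optimal Bayes payoffs in the two models, under the uniform prior, differ by at least $c\beta\sqrt J$.

### 3.2. Interim analyses and adaptive sampling

The two theorems reduce the comparison for a given schedule to counting dyadic scales.

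**Corollary 3.5.** *Let $\lambda_0\ge2$. Up to universal constants, both deficiencies have the following orders.*

| Rates $\Lambda$ | Looks $\mathcal T$ | Order |
|---|---|---|
| $[\lambda_0,\infty)$ | any set with $1\in\mathcal T\subset[1,\infty)$ | $1/\sqrt{\lambda_0}$ |
| $[\lambda_0,\lambda_0+\sqrt{\lambda_0}]$ | $\{1/m,2/m,\dots,1\}$, with $m\le\lambda_0$ | $\sqrt{\log(2m)/\lambda_0}$ |
| $[\lambda_0,\lambda_0+\sqrt{\lambda_0}]$ | $(0,1]$ or $(0,\infty)$ | $\sqrt{\log\lambda_0/\lambda_0}$ |

*Proof.* In the first row, $R^2$ is comparable to its first term. In the other rows, $\varepsilon^2=1/\lambda_0$. Each $j\in\mathcal J$ with $2^j<\lambda_0$ then contributes $1/\lambda_0$, and the remaining scales contribute at most $2/\lambda_0$ in total. The number of scales of the first kind is of order $\log(2m)$ and $\log\lambda_0$, respectively. ∎

The first row extends the fixed-sample bound to continuous monitoring over an infinite horizon. The third row shows that the fixed-sample order fails when decisions can be taken from the start.

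The upper bound also covers bandit problems. Consider $d$ independent streams with rates in $\Lambda$. A *policy* repeatedly chooses a stream and a further length of time for which to observe it, on the basis of what it has seen. It may take other actions along the way.

**Corollary 3.6.** *Let $\lambda_0\ge2$ and $\Lambda=[\lambda_0,\lambda_0+\sqrt{\lambda_0}]$. Every policy in one model has a randomized counterpart in the other such that, for all rates in $\Lambda^d$, the laws of their entire sequences of choices and actions are within $Cd\sqrt{\log\lambda_0/\lambda_0}$ in total variation. For policies that first observe every stream for one unit of time, the bound is $Cd/\sqrt{\lambda_0}$, and it holds with $\Lambda=[\lambda_0,\infty)$.*

*Proof.* Run the algorithm of Theorem 3.1 independently on each stream, with $\mathcal T=(0,\infty)$ or $\mathcal T=[1,\infty)$, and apply the given policy to the outputs. Producing an output stream up to a look $t$ requires the corresponding input only up to $t$, so this defines a policy. The joint law of the $d$ outputs is within $CdR$ of the target law. ∎

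## Appendix A. Technical lemmas

The first lemma produces one block in the proof of Lemma 2.1. For a Poisson source, the key is to alternate direct and inverse sampling so that the third cumulants cancel.

**Lemma A.1.** *Let $X$ be the centered source at rate 1, and let $\ell\ge6$ and $u\in[\ell/2,\ell]$. There are a stopping time $\tau$ and a variable $\eta$, known at time $\tau$, such that $\eta$ has the law of the centered target at time $\ell$ and, for all $q\ge2$,*
$$u-3\le\mathbb E\tau\le u,\qquad\|\tau-u\|_q\le C_q\sqrt\ell,\qquad\|X_\tau-\eta\|_q\le C_q\frac{1+\ell-u}{\sqrt\ell}.$$

*Proof.* Suppose first that $X$ is a Brownian motion. Skorokhod's embedding represents a centered variable $\xi$ as $X_\sigma$, where $\sigma$ is a stopping time with $\mathbb E\sigma=\mathbb E\xi^2$ and $\mathbb E\sigma^q\le C_q\mathbb E|\xi|^{2q}$ (Hall and Heyde, 1980, Theorem A.1). Let $k=\lceil\ell\rceil$. Embed in succession $k$ independent centered $\mathrm{Poisson}(\ell/k)$ variables, each multiplied by $\sqrt{u/\ell}$. Let $\tau$ be the total time, and put $\eta=\sqrt{\ell/u}\,X_\tau$.

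Then $\mathbb E\tau=u$, and $\tau$ is a sum of $k$ independent variables with bounded moments. Also, $\|X_\tau-\eta\|_q=(1-\sqrt{u/\ell})\|\eta\|_q$. The claims follow.

Suppose now that $X$ is a compensated Poisson process. A *cycle* consists of waiting two units of time and then waiting for the next jump. It lasts $2+E$, and the increment of $X$ over it is
$$\xi=(\Pi-2)+(1-E),$$
where $\Pi\sim\mathrm{Poisson}(2)$ and $E\sim\mathrm{Exponential}(1)$ are independent. Thus $\xi$ has a density, mean 0, variance 3 and third cumulant $2-2=0$.

Let $\tau$ be the end of cycle number $k=\lfloor u/3\rfloor$. The claims about $\tau$ are clear. Let $F_k$ be the distribution function of $Z_k=X_\tau/\sqrt{3k}$, let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\eta=\sqrt\ell\,\Phi^{-1}(F_k(Z_k))$. Since $\sqrt\ell-\sqrt{3k}\le(3+\ell-u)/\sqrt\ell$ and $k\ge\ell/12$, it remains to show that
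$$\|\Phi^{-1}(F_k(Z_k))-Z_k\|_q\le C_q/k.\tag{A.1}$$

Bounds of this kind are due to Bobkov (2018); we include a short derivation. For i.i.d. summands with a density and all moments, Cramér's expansion (Feller, 1971, Section XVI.4) states that, for every integer $s\ge1$,
$$\sup_x\Big|F_k(x)-\Phi(x)-\phi(x)\sum_{i=1}^sk^{-i/2}H_i(x)\Big|\le C_sk^{-(s+1)/2}.$$
The $H_i$ are polynomials, and $H_1=0$ because the third cumulant vanishes. Take $s\ge4q+1$ and $x_k=\sqrt{4q\log k}$. For $|x|\le x_k$, we have $\phi(x)\ge ck^{-2q}$, and so
$$|F_k(x)-\Phi(x)|\le e_k(x)\phi(x),\qquad\text{where }e_k(x)=C_qk^{-1}(1+|x|)^{C_q}.$$
For large $k$, we have $\phi\ge\phi(x)/2$ within distance $2e_k(x)$ of such an $x$. Hence $|\Phi^{-1}(F_k(x))-x|\le2e_k(x)$. Moreover, $\Pr(|Z_k|>x_k)\le C_qk^{-2q}$. The moments of $Z_k$ are bounded uniformly in $k$, so the Cauchy–Schwarz inequality gives (A.1). ∎

The second lemma compares one step of the two models.

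**Lemma A.2.** *With the notation of the proof of Lemma 3.3, the inequalities (3.7) hold.*

*Proof.* Drop the indices $k$ and $\mu$, and let $t=t_k-t_{k-1}\in[\frac89t_k,t_k]$. At rate 1, the generators of the Poisson and Gaussian log-likelihood ratios act on $f$, which satisfies $f'=e^vg$, as
$$f(v+\beta)-f(v)-(e^\beta-1)f'(v)=e^v\int_0^\beta(e^\beta-e^w)g'(v+w)\,dw$$
and
$$\tfrac12\theta^2(f''-f')(v)=\tfrac12\theta^2e^vg'(v).$$
Write the first expression minus the second as $e^v\mathcal Rg(v)$.

Following Lindeberg's method, run the Poisson process for a time $u$ and an independent Gaussian process for a time $t-u$, and differentiate in $u$. After a change of measure, this gives
$$(\tilde f-\bar f)(v)=\omega\,e^v\int_0^t\mathbb E\,\mathcal Rg(v+\chi_u)\,du,\tag{A.2}$$
where $\chi_u$ is the sum of the two log-likelihood ratios, now taken at rate $e^\beta$. By (3.5), $\mathbb E|\chi_u|\le C\sigma/M$.

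We have
$$\int_0^\beta(e^\beta-e^w)\,dw=\tfrac12\theta^2+O(\beta^3),\qquad\int_0^\beta w(e^\beta-e^w)\,dw=\tfrac16\beta^3+O(\beta^4).$$
Taylor's formula therefore yields
$$\mathcal Rg(v)=\tfrac16\beta^3g''(v)+O\big(\beta^3\|g'\|_\infty+\beta^4\|g''\|_\infty+\beta^4\|g'''\|_\infty\big).$$
By direct differentiation at $0$ and (3.6),
$$g''(v)=\frac1{S\sigma^2}\Big\{\frac\omega{2\cosh^2\mu}+O\Big(\frac1S+\frac{|v|}\sigma\Big)\Big\}.$$
Each of $1/S$, $\sigma$, $\beta$ and $\beta/\sigma$ is at most $1/M$. Hence (A.2) becomes
$$e^{-v}(\tilde f-\bar f)(v)=\frac t{t_k}\cdot\frac\beta{6SM^2}\Big\{\frac1{2\cosh^2\mu}+O\Big(\frac1M+\frac{|v|}\sigma\Big)\Big\}.$$
Since $\frac89\cdot\frac1{12\cosh^21}>\frac1{40}$, the first inequality in (3.7) follows.

Differentiating (A.2) in $v$ gives
$$(\tilde g-\bar g)(v)=\omega\int_0^t\mathbb E\,\mathcal R(g+g')(v+\chi_u)\,du.$$
For any smooth $\psi$, we have $\|\mathcal R\psi\|_\infty\le C\beta^3(\|\psi'\|_\infty+\|\psi''\|_\infty)$. By (3.6),
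$$\|\tilde g-\bar g\|_\infty\le\frac{Ct_k\beta^3}{S\sigma^3}\le\frac C{M\sqrt{t_k}},$$
which is the second inequality. ∎
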